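\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\newcommand{\dR}{\mathbb{R}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\wh}{\widehat}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title[A short proof of large deviations for the CIR process]
{A short proof of large deviations for the squared radial Ornstein--Uhlenbeck process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of du Roy de Chaumaray's large deviation principle for the joint maximum likelihood estimator of the parameters $a>2$ and $b<0$ of a squared radial Ornstein--Uhlenbeck process. The proof starts from the two tails of the terminal value. These are known for all parameters at once, and the likelihood ratio then determines the rate function. No cumulant generating function is computed.
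\end{abstract}

\maketitle

\section{Introduction}

Let $(B_t)$ be a standard Brownian motion and consider the squared radial Ornstein--Uhlenbeck, or Cox--Ingersoll--Ross, process
\begin{equation}\label{sde}
\mathrm{d}X_t=(a+bX_t)\dd t+2\sqrt{X_t}\dd B_t,\qquad X_0=x>0.
\end{equation}
The initial state is fixed, and $\theta=(a,b)$ belongs to the open set $\Theta=(2,+\infty)\times(-\infty,0)$. We write $\dP_\theta$ for the law of the solution, whose paths are continuous and positive. Given the path on $[0,T]$, let $(\wh a_T,\wh b_T)$ be the maximum likelihood estimator (MLE) of $\theta$. Its expression is recalled in Section~2.

Consistency and asymptotic normality of the MLE are due to Overbeck \cite{Ov}. Zani \cite{Z} obtained a large deviation principle (LDP) for the estimator of either parameter when the other is known, and du Roy de Chaumaray \cite{dR} obtained the LDP for the couple. Her proof contracts an LDP for four functionals of the path. It takes square roots of the terminal functionals, an idea of Bercu and Richou \cite{BR,BR2}, in order to use the G\"artner--Ellis theorem. The limiting cumulant generating function is found by estimating integrals of Bessel functions. The resulting rate function is implicit, and is identified through two auxiliary estimators and an exponential equivalence.

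Our purpose is to prove the same theorem without these steps. We keep the plan of contracting from four functionals, but we let $\theta$ vary. Along a subsequence, the functionals satisfy an LDP under every $\dP_\theta$, with rate function $H-\ell_\theta$, where $\ell_\theta$ is the normalized log-likelihood and the unknown function $H$ does not depend on $\theta$. The tails of $X_T$ give one constraint on $H$ for each $\theta$, and these constraints have only one solution. Extracting a subsequence and identifying its rate function is a method of Puhalskii \cite{Pu}, see also O'Brien and Vervaat \cite{OV}. Our identification step is a variant of the exposed point argument behind the G\"artner--Ellis lower bound \cite[Section 2.3]{DZ}. The two elementary minimizations at the end correspond, in other variables, to those of \cite[Sections 5.1 and 5.3]{dR}.

Section~2 states the results and the general tools. Section~3 deals with the terminal value and with exponential tightness. The main argument is in Section~4, and the theorem is deduced in Section~5. The tails of $X_T$ are computed in the Appendix.

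\section{Main results}

We first express the likelihood in terms of the quadruplet $Z_T=(S_T,\Sigma_T,U_T,W_T)$, where
\begin{gather*}
S_T=\frac1T\int_0^T X_t\dd t,\qquad \Sigma_T=\frac1T\int_0^T\frac{\mathrm{d}t}{X_t},\\
U_T=\frac{X_T-x}{T},\qquad W_T=\frac{\log x-\log X_T}{T}.
\end{gather*}
For $z=(s,\sigma,u,w)\in\dR^4$ and $\theta=(a,b)\in\dR^2$, set
\begin{equation}\label{ell}
\ell_\theta(z)=\frac{a(2\sigma-w)+bu}{4}-\frac{a^2\sigma+2ab+b^2s}{8}.
\end{equation}
It\^o's formula gives $\int_0^T X_t^{-1}\dd X_t=T(2\Sigma_T-W_T)$, so that
$$
T\ell_\theta(Z_T)=\int_0^T\frac{a+bX_t}{4X_t}\dd X_t-\int_0^T\frac{(a+bX_t)^2}{8X_t}\dd t .
$$
The usual likelihood ratio on $[0,T]$ therefore reads
\begin{equation}\label{girsanov}
\frac{\mathrm{d}\dP_\tau}{\mathrm{d}\dP_\theta}=\exp\bigl(T(\ell_\tau-\ell_\theta)(Z_T)\bigr),\qquad \theta,\tau\in\Theta .
\end{equation}
Indeed, Girsanov's theorem gives this identity on the event that the path stays in $(1/n,n)$ up to time $T$, and these events increase to an event of probability one under both laws.

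For any $z\in\dR^4$, a point $(\alpha,\beta)$ is critical for $\theta\mapsto\ell_\theta(z)$ if and only if it solves the likelihood equations
\begin{equation}\label{normal}
u=\alpha+\beta s,\qquad w=(2-\alpha)\sigma-\beta .
\end{equation}
If $z$ lies in the open set $\cO=\{z\in\dR^4: s>0,\ s\sigma>1\}$, this quadratic function of $\theta$ is strictly concave, and its maximizer over $\dR^2$ is
\begin{equation}\label{g}
g(z)=\left(2+\frac{2-u-sw}{s\sigma-1},\ \frac{(u-2)\sigma+w}{s\sigma-1}\right).
\end{equation}
Almost surely the path is not constant, so $Z_T\in\cO$ by the Cauchy--Schwarz inequality. The MLE is $(\wh a_T,\wh b_T)=g(Z_T)$.

\subsection{Large deviation results for the MLE}
Every LDP below has speed $T$. For $(a,b)\in\Theta$, put
\begin{gather*}
G_{\alpha,\beta}=\frac{(a-2)^2\beta}{8(2-\alpha)}\left(1+\frac{(2-\alpha)b}{(a-2)\beta}\right)^2,\qquad
C_\alpha=\frac{(a-\alpha)^2}{8}+2-\alpha,\\
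A_{\alpha,\beta}=\frac a4(b-\beta)-\frac{\alpha}{8\beta}(b^2-\beta^2),\qquad
\alpha_a=\frac{4-a+2\sqrt{a^2-2a+4}}{3},
\end{gather*}
and define
$$
J_{a,b}(\alpha,\beta)=
\begin{cases}
G_{\alpha,\beta}+2\beta-b & \text{if } \alpha>2,\ b/3\le\beta<0\\
 &\text{or if } \alpha<2,\ \beta>0,\\[1ex]
G_{\alpha,\beta}-\dfrac{(\beta-b)^2}{4\beta} & \text{if } \alpha>2,\ \beta\le b/3,\\[2ex]
-b & \text{if } (\alpha,\beta)=(2,0),\\
+\infty & \text{otherwise,}
\end{cases}
$$
$$
K_{a,b}(\alpha,\beta)=
\begin{cases}
A_{\alpha,\beta}-\dfrac\beta\alpha\bigl(\sqrt2+\sqrt{C_\alpha}\bigr)^2 & \text{if } 0<\alpha\le\alpha_a,\ \beta<0\\
 &\text{or if } \alpha<0,\ \beta>0,\\[1ex]
A_{\alpha,\beta}-\dfrac{\beta(a-\alpha)^2}{8(\alpha-2)} & \text{if } \alpha\ge\alpha_a,\ \beta<0,\\[2ex]
-\dfrac b4\bigl(4-a+\sqrt{a^2+16}\bigr) & \text{if } (\alpha,\beta)=(0,0),\\[1ex]
+\infty & \text{otherwise.}
\end{cases}
$$
The following statement is Theorem 2.3 of \cite{dR}.

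\begin{thm}\label{main}
Let $a>2$, $b<0$ and $x>0$. The couple $(\wh a_T,\wh b_T)$ obeys an LDP on $\dR^2$, with good rate function
$$I_{a,b}=\min(J_{a,b},K_{a,b}).$$
\end{thm}

The estimators of \cite{dR} are written with $X_T/T$ in place of $U_T$. Our proof, given in Section~5, covers both conventions. It also recovers the LDPs for each coordinate and for the two simplified estimators of that paper.

\begin{cor}\label{cor}
The estimators $\wh a_T$ and $\wh b_T$ obey LDPs with good rate functions $\inf_\beta I_{a,b}(\cdot,\beta)$ and $\inf_\alpha I_{a,b}(\alpha,\cdot)$. The simplified estimators $g(S_T,\Sigma_T,X_T/T,0)$ and $g(S_T,\Sigma_T,0,W_T)$ obey LDPs with good rate functions $J_{a,b}$ and $K_{a,b}$, respectively.
\end{cor}

\subsection{General tools}
We use three textbook facts. Recall that a family $(Y_T)$ of random vectors is exponentially tight if, for each $M$, some compact set $F$ satisfies $\limsup T^{-1}\log\dP(Y_T\notin F)\le-M$. We denote by $B(y,\delta)$ the open ball for the maximum norm.

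\begin{lem}\label{tools}
Let $(Y_T)$ be exponentially tight in $\dR^d$, where $T\to\infty$ through the reals or along a sequence.
\begin{enumerate}
\item[(i)] $(Y_T)$ satisfies an LDP with rate function $I$ if and only if, for every $y$, both the lower and the upper limit in $T$ of
$$\frac1T\log\dP\bigl(Y_T\in B(y,\delta)\bigr)$$
tend to $-I(y)$ as $\delta\to0$. The rate function is then unique and good.
\item[(ii)] Every sequence $T_n\to\infty$ has a subsequence along which $(Y_T)$ satisfies an LDP.
\item[(iii)] \textup{(Contraction principle.)} Suppose that $(Y_T)$ satisfies an LDP with rate function $I$. Let $f$ be an $\dR^k$-valued continuous map on an open set containing $\{I<+\infty\}$ and, almost surely, $Y_T$. Then $(f(Y_T))$ satisfies an LDP with good rate function $\xi\mapsto\inf\{I(y):f(y)=\xi\}$.
\end{enumerate}
\end{lem}

For (i), see Theorems 4.1.11 and 4.1.18 and Lemma 1.2.18 of \cite{DZ}. Part (ii) is Lemma 4.1.23 there, and follows from (i) by a diagonal extraction over the balls with rational centre and radius. Part (iii) is Theorem 4.2.1 together with Lemma 4.1.5.

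\section{Some results about the process}

For large $T$, the variable $X_T$ has the tails of a gamma law. It may deviate by being of order $T$, so that $U_T>0$, or by being exponentially small, so that $W_T>0$, but it cannot do both.

\begin{lem}\label{end}
For every $\theta=(a,b)\in\Theta$, the couple $(U_T,W_T)$ is exponentially tight under $\dP_\theta$ and satisfies an LDP with rate function
$$
\kappa_\theta(u,w)=
\begin{cases}
(aw-bu)/2 & \text{if } \min(u,w)=0,\\
+\infty & \text{otherwise.}
\end{cases}
$$
\end{lem}

\begin{proof}
This is read off the density of $X_T$ in the Appendix.
\end{proof}

\begin{lem}\label{tight}
For every $\theta=(a,b)\in\Theta$, the family $(Z_T)$ is exponentially tight under $\dP_\theta$.
\end{lem}

\begin{proof}
Take $\tau=(1+a/2,\,b/2)\in\Theta$. By \eqref{ell}, $\ell_\tau-\ell_\theta$ is the sum of $\frac3{32}\bigl(b^2s+(a-2)^2\sigma\bigr)$ and an affine function of $(u,w)$. Hence
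$$\bigl\{z:\ s,\sigma\ge0,\quad |u|,|w|\le M,\quad (\ell_\tau-\ell_\theta)(z)\le M\bigr\}$$
is compact. By \eqref{girsanov} and Markov's inequality, $Z_T$ falls outside this set with probability at most
$e^{-MT}+\dP_\theta(\max(|U_T|,|W_T|)>M)$. Lemma~\ref{end} completes the proof.
\end{proof}

\section{Large deviations for the quadruplet}

For $z=(s,\sigma,u,w)$, write $\bar z=(s,\sigma,-u,-w)$. This change of signs corresponds to reading the path backwards in time. By \eqref{ell},
\begin{equation}\label{flip}
\ell_\theta(z)+\kappa_\theta(u,w)=\ell_\theta(\bar z)\qquad\text{if }\min(u,w)=0 .
\end{equation}
Let $\cD=\{z\in\cO:\min(u,w)=0\}$, and let $m(z)=\max_{\tau\in\dR^2}\ell_\tau(z)$ for $z\in\cO$.

\begin{prop}\label{quad}
For every $\theta\in\Theta$, the family $(Z_T)$ satisfies an LDP under $\dP_\theta$ with good rate function
$$
R_\theta(z)=
\begin{cases}
m(\bar z)-\ell_\theta(z) & \text{if } z\in\cD,\\
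+\infty & \text{otherwise.}
\end{cases}
$$
\end{prop}

\begin{proof}
It suffices to show that any sequence $T_n\to\infty$ has a subsequence along which this LDP holds. Fix $\theta_0\in\Theta$. By Lemmas~\ref{tight} and~\ref{tools}(ii), some subsequence satisfies an LDP under $\dP_{\theta_0}$. Write its rate function as $H-\ell_{\theta_0}$, with $H:\dR^4\to(-\infty,+\infty]$.

On the event $\{Z_T\in B(z,\delta)\}$, formula \eqref{girsanov} gives
$$\frac1T\log\frac{\mathrm{d}\dP_\theta}{\mathrm{d}\dP_{\theta_0}}=\ell_\theta(z)-\ell_{\theta_0}(z)+O(\delta),$$
uniformly in $T$ and in the path. By Lemmas~\ref{tight} and~\ref{tools}(i), the same subsequence therefore satisfies an LDP under \emph{every} $\dP_\theta$, $\theta\in\Theta$, with good rate function $H-\ell_\theta$. We must show that $H(z)=m(\bar z)$ on $\cD$ and that $H=+\infty$ elsewhere.

Contracting onto the last two coordinates and comparing with Lemma~\ref{end}, we get
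$$\inf_{(s,\sigma)\in\dR^2}(H-\ell_\theta)(s,\sigma,u,w)=\kappa_\theta(u,w).$$
Thus $H=+\infty$ unless $\min(u,w)=0$. From now on, fix $(u,w)$ with $\min(u,w)=0$. The infimum is attained because the rate function is good, and \eqref{flip} turns the last identity into
\begin{equation}\label{key}
\min_{(s,\sigma)\in\dR^2}\bigl\{H(z)-\ell_\theta(\bar z)\bigr\}=0\qquad\text{for every }\theta\in\Theta,
\end{equation}
where $z=(s,\sigma,u,w)$. There are three cases.

\smallskip
\noindent$\bullet$ \textbf{For $s>0$ and $s\sigma>1$.} Choose
$$
\theta=(a,b)=g(\bar z)=\left(2+\frac{2+u+sw}{s\sigma-1},\ -\frac{(u+2)\sigma+w}{s\sigma-1}\right).
$$
This point is in $\Theta$, since $u,w\ge0$. Let $z'=(s',\sigma',u,w)$ attain the minimum in \eqref{key} for this $\theta$. Using \eqref{key} again, we have
$$\ell_\theta(\bar z')=H(z')\ge\ell_\tau(\bar z')\qquad\text{for all }\tau\in\Theta .$$
As $\Theta$ is open, $\theta$ is a critical point of $\tau\mapsto\ell_\tau(\bar z')$. By its definition, it is also a critical point of $\tau\mapsto\ell_\tau(\bar z)$. The likelihood equations \eqref{normal} give
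$$a+bs'=-u=a+bs,\qquad (2-a)\sigma'-b=-w=(2-a)\sigma-b .$$
Since $b\neq0$ and $a\ne2$, we conclude that $z'=z$. Hence $H(z)=\ell_\theta(\bar z)=m(\bar z)$.

\smallskip
\noindent$\bullet$ \textbf{For $s>0$ and $s\sigma=1$.} For any $\lambda>0$, \eqref{key} with $\theta=(2+\lambda s,-\lambda)$ gives
$$H(z)\ge\ell_\theta(\bar z)=\frac{\sigma+w}{2}+\frac\lambda4\,(2+u+sw).$$
Letting $\lambda\to\infty$ shows that $H(z)=+\infty$.

\smallskip
\noindent$\bullet$ \textbf{For all other $(s,\sigma)$.} The point $z$ lies outside the closure of $\cO$. As $Z_T\in\cO$ almost surely, $H(z)=+\infty$.
\end{proof}

\begin{rem}
The set $\cD$ is not convex. Lemma 6.1 in the arXiv version of \cite{dR} states a convex rate function, finite at points where both terminal coordinates are nonzero. The lower bound cannot hold at such points, because $X_T$ cannot be both large and small. The limit in Proposition 4.1 there is a maximum of two expressions, and fails to be differentiable where they cross. The present proof confirms that the theorem on the MLE is nevertheless correct as stated.
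\end{rem}

\section{Proof of Theorem \ref{main}}

\subsection{Existence of an LDP}
Fix $\theta=(a,b)\in\Theta$. The map $g$ is continuous on $\cO$, which contains $\cD$ and, almost surely, $Z_T$. By Proposition~\ref{quad} and Lemma~\ref{tools}(iii), $g(Z_T)$ satisfies an LDP with good rate function
\begin{equation}\label{inf}
I_{a,b}(\alpha,\beta)=\inf\{R_\theta(z): z\in\cD,\ g(z)=(\alpha,\beta)\}.
\end{equation}
Replacing $U_T$ by $X_T/T$ shifts $Z_T$ by a deterministic vector tending to zero. This keeps it in $\cO$ and does not alter its LDP, so the same conclusion holds with that convention.

\subsection{Evaluating the rate function}
Let $z\in\cD$ and $(\alpha,\beta)=g(z)$. The maximum of the quadratic function \eqref{ell} is, at any point of $\cO$,
\begin{equation}\label{m}
m(z)=\frac{s(2\sigma-w)^2-2u(2\sigma-w)+\sigma u^2}{8(s\sigma-1)} .
\end{equation}
Using the first coordinate of \eqref{g}, we deduce that
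$$m(\bar z)-m(z)=\frac{\sigma(u+sw)}{s\sigma-1}=(2-\alpha)\sigma+\frac{2\sigma}{s\sigma-1}.$$
Expanding \eqref{ell} about its maximizer, we also have
$$m(z)-\ell_\theta(z)=\frac{(\alpha-a)^2\sigma+2(\alpha-a)(\beta-b)+(\beta-b)^2s}{8}.$$
The sum of these two identities is
\begin{equation}\label{R}
R_\theta(z)=\frac{(\alpha-a)(\beta-b)}{4}+\frac{(\beta-b)^2}{8}\,s+C_\alpha\sigma+\frac{2\sigma}{s\sigma-1}.
\end{equation}

Now fix $(\alpha,\beta)$. The points $z\in\cO$ with $g(z)=(\alpha,\beta)$ are parametrized by $(s,\sigma)$, with $u$ and $w$ given by \eqref{normal}. The set $\cD$ is the union of its two faces $\{w=0,\,u\ge0\}$ and $\{u=0,\,w\ge0\}$. We show that the infimum \eqref{inf} equals $J_{a,b}(\alpha,\beta)$ when restricted to the first face, and $K_{a,b}(\alpha,\beta)$ when restricted to the second.

\medskip
\noindent$\bullet$ \textbf{The face $w=0$.} Here $(2-\alpha)\sigma=\beta$. There is no solution $\sigma>0$, and the infimum is infinite, unless $(2-\alpha)\beta>0$ or $(\alpha,\beta)=(2,0)$. Put $r=s-1/\sigma>0$. Then $u=2+\beta r$, and \eqref{R} becomes
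$$
R_\theta(z)=\frac{((a-2)\sigma+b)^2}{8\sigma}+\varphi(r),\qquad
\varphi(r)=\beta+\frac{(\beta-b)^2}{8}\,r+\frac2r .
$$
If $(2-\alpha)\beta>0$, then $\sigma=\beta/(2-\alpha)$ and the first term is $G_{\alpha,\beta}$. If $(\alpha,\beta)=(2,0)$, then $\sigma$ is free and the first term has minimum $0$.

It remains to minimize the convex function $\varphi$ subject to $2+\beta r\ge0$. If $\beta\ge b/3$, its unconstrained minimizer $r=4/(\beta-b)$ is admissible, and the minimum is $2\beta-b$. If $\beta\le b/3$, then
$$\varphi'(-2/\beta)=(\beta+b)(b-3\beta)/8\le0,$$
so the minimum is at the right endpoint $r=-2/\beta$ and equals $-(\beta-b)^2/(4\beta)$. This gives $J_{a,b}(\alpha,\beta)$ in every case.

\medskip
\noindent$\bullet$ \textbf{The face $u=0$.} Here $\beta s=-\alpha$. The infimum is infinite unless $\alpha\beta<0$ or $(\alpha,\beta)=(0,0)$. Put $v=s\sigma-1>0$. Then $sw=2+(2-\alpha)v$, and \eqref{R} becomes
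\begin{equation}\label{RK}
R_\theta(z)=\frac{(\alpha-a)(\beta-b)}{4}+\frac{(\beta-b)^2}{8}\,s+\frac{\psi(v)}{s},
\end{equation}
where $\psi(v)=(1+v)(C_\alpha+2/v)$ is convex. We minimize $\psi$ subject to $(\alpha-2)v\le2$. For $\alpha\le2$, the constraint is void and $C_\alpha>0$. For $\alpha>2$, the derivative at the right endpoint is
$$\psi'\Bigl(\frac2{\alpha-2}\Bigr)=C_\alpha-\frac{(\alpha-2)^2}{2}=\frac{a^2+2(4-a)\alpha-3\alpha^2}{8}.$$
This polynomial in $\alpha$ is positive at $2$, and its only positive root is $\alpha_a$, so $\alpha_a>2$. Thus the minimum is at $v=\sqrt{2/C_\alpha}$ if $\alpha\le\alpha_a$, and at $v=2/(\alpha-2)$ if $\alpha\ge\alpha_a$:
$$
\min\psi=
\begin{cases}
\bigl(\sqrt2+\sqrt{C_\alpha}\bigr)^2 & \text{if }\alpha\le\alpha_a,\\[1ex]
\dfrac{\alpha(a-\alpha)^2}{8(\alpha-2)} & \text{if }\alpha\ge\alpha_a.
\end{cases}
$$
If $\alpha\beta<0$, then $s=-\alpha/\beta$, the first two terms of \eqref{RK} add up to $A_{\alpha,\beta}$, and we obtain $K_{a,b}(\alpha,\beta)$. If $(\alpha,\beta)=(0,0)$, then $s$ is free and we obtain
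$$
\min_{s>0}\left\{\frac{ab}{4}+\frac{b^2s}{8}+\frac{\bigl(4+\sqrt{a^2+16}\bigr)^2}{8s}\right\}
=-\frac b4\bigl(4-a+\sqrt{a^2+16}\bigr),
$$
which is $K_{a,b}(0,0)$. Theorem~\ref{main} is proved. \qed

\subsection{Proof of Corollary \ref{cor}}
The first assertion follows by contraction onto a coordinate. For the second, \eqref{ell} and \eqref{m} show that $-\ell_\theta(z)$ and $m(\bar z)$ are nondecreasing in $u\ge0$ and in $w\ge0$. Setting $w$ to zero therefore maps $\cD$ onto its face $w=0$ without increasing $R_\theta$. Hence contraction by $z\mapsto g(s,\sigma,u,0)$ gives the infimum \eqref{inf} restricted to that face, which is $J_{a,b}$. In the same way, contraction by $z\mapsto g(s,\sigma,0,w)$ gives $K_{a,b}$. \qed

\appendix
\section{Proof of Lemma \ref{end}}

Under $\dP_\theta$, the variable $X_T$ has a scaled noncentral chi-square law \cite{CIR}, with density
$$
p_T(y)=\rho_T^{a/2}\,y^{a/2-1}e^{-\lambda_T-\rho_Ty}\sum_{k\ge0}\frac{(\lambda_T\rho_Ty)^k}{k!\,\Gamma(a/2+k)},\qquad y>0,
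$$
where
$$\rho_T=\frac{-b}{2(1-e^{bT})}\longrightarrow-\frac b2,\qquad \lambda_T=\rho_T\,x\,e^{bT}\longrightarrow0 .$$
As $a/2>1$, the series lies between $1/\Gamma(a/2)$ and $e^{\lambda_T\rho_Ty}/\Gamma(a/2)$. So there is $c>0$ such that, for each $\varepsilon>0$, all large $T$ and all $y>0$,
$$c^{-1}y^{a/2-1}e^{(b/2-\varepsilon)y}\le p_T(y)\le c\,y^{a/2-1}e^{(b/2+\varepsilon)y}.$$
Let $r>0$. Integrating over $y>x+rT$ and over $y<xe^{-rT}$, and letting $\varepsilon\to0$, we find
\begin{equation}\label{tails}
\frac1T\log\dP_\theta(U_T>r)\longrightarrow\frac{br}{2},\qquad
\frac1T\log\dP_\theta(W_T>r)\longrightarrow-\frac{ar}{2}.
\end{equation}

If $X_T\le x$, then $-x/T\le U_T\le0\le W_T$. If $X_T\ge x$, then $U_T\ge0$ and $W_T=-T^{-1}\log(1+TU_T/x)\le0$. Hence, for each $M>0$, there are constants $\varepsilon_T\to0$ such that
\begin{equation}\label{axes}
\max(U_T,W_T)\le M\quad\Longrightarrow\quad-\varepsilon_T\le\min(U_T,W_T)\le0 .
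\end{equation}
Together, \eqref{tails} and \eqref{axes} give exponential tightness.

We finish with the criterion of Lemma~\ref{tools}(i). Let $E_T$ be the event $\{(U_T,W_T)\in B((u,w),\delta)\}$, with $\delta$ small and then $T$ large.
\begin{itemize}
\item If $\min(u,w)\neq0$, then $E_T$ is empty by \eqref{axes}.
\item If $u>0$ and $w=0$, then $E_T=\{|U_T-u|<\delta\}$ by \eqref{axes}. Subtracting two tails in \eqref{tails} gives $T^{-1}\log\dP_\theta(E_T)\to b(u-\delta)/2$.
\item If $u=0$ and $w>0$, the same argument gives the limit $-a(w-\delta)/2$.
\item If $u=w=0$, then $\dP_\theta(E_T)\to1$ by \eqref{tails} and \eqref{axes}.
\end{itemize}
In each case, letting $\delta\to0$ yields the exponent $-\kappa_\theta(u,w)$. \qed

\end{document}
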